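\documentclass[a4paper,12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setkomafont{disposition}{\rmfamily\bfseries}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\toP}{\stackrel{\mathbb{P}}{\to}}
\newcommand{\toD}{\stackrel{\mathcal{D}}{\to}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{\Large Fractional Derivative-Based Tail Estimation under Independent
Errors of Unknown Distribution:\\ Application to Noisy Elliptical Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
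Pere, Ilmonen and Viitasaari showed that observation errors leave the limit law
of the moment estimator unchanged if $\sqrt{k}z_n\to0$. Here $k$ is the number
of tail observations and $z_n$ is the size of the errors relative to the scale
of the tail. We ask what the best estimator can tolerate when the errors are
independent of the true sample and otherwise arbitrary. For every extreme value
index $\gamma<0$, we construct index and extreme quantile estimators for which
$z_n\to0$ suffices. This order is sharp: the rate $\sqrt k$ persists when $z_n$
is a small constant, while larger constants destroy identifiability. We also
find the optimal asymptotic variance for $\gamma$. Slowly vanishing errors cost
nothing if $\gamma\le-1/4$, and their cost grows exponentially in $1/|\gamma|$
as $\gamma\uparrow0$. Finally, we estimate elliptical extreme quantile regions
under noise that is much wider than the region itself.

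\smallskip
\noindent\textbf{AMS subject classification:} 62G32, 62G20, 62H12

\section{Introduction}
\label{sec:intro}

Inference on the tail of a distribution rests on the $k$ largest of $n$
observations, see \cite{dehaan}. If the extreme value index $\gamma$ is
negative, these observations fill an interval of shrinking length $\delta_n$
below a finite endpoint. The relevant size of observation errors is then their
ratio $z_n$ to $\delta_n$. Pere, Ilmonen and Viitasaari \cite{piv} proved that
errors move the moment estimator of \cite{dekkers} by $\OP(z_n)$, and they gave
a similar bound for extreme quantiles. The usual limit laws therefore hold if
$\sqrt k z_n\to0$. They used this to estimate extreme quantile regions of
elliptical distributions with $\gamma>-1/2$.

That bound allows the errors to depend on the data in any way. Measurement
errors, however, are often independent of the true values. Something similar
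happens in the elliptical application: for given values of the location and
scatter estimates, the error in a large generating variate is essentially a
function of the direction of the observation, which is independent of the
variate. In this article, we ask what this independence is worth. \emph{If the
errors are independent of the true sample and nothing else is known about them,
how large may they be, and what do they cost?} We answer this for short tails.
These are the natural case to study, since a shift preserves the form of an
exponential tail and a rescaling preserves a Pareto tail, whereas both move a
finite endpoint.

The closest earlier work is \cite{piv}. Bounds of the same kind were obtained
for latent variable models in \cite{virta}, and for heavy tails in
\cite{pere-fda,pere-jmva}. Endpoints were estimated under Gaussian and bounded
errors in \cite{gt}, and under normal errors of unknown variance in \cite{leng}.
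In \cite{yue}, a generalized Pareto tail is fitted together with an explicit
error model, and \cite{qi} studies identifiability of a bounded tail under
non-additive errors. Outside extreme value theory, expansions in the moments of
small errors were developed in \cite{chesher}, and \cite{ez} removes any fixed
number of their terms in regular moment condition models. Our kernels of finite
order are in that spirit. Our kernels of infinite order follow the classical idea
of an estimating function that is unbiased for every value of a nuisance
parameter, see \cite{amari}. They rest on the inversion formula of fractional
calculus \cite{samko}, which was used in extreme value theory to study random
scaling in \cite{hashorva}. We are not aware of an earlier estimator of $\gamma$
that removes errors of unknown law to all orders, or of an efficiency bound for
this problem.

Our main result, Theorem~\ref{thm:main}, replaces the condition
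$\sqrt kz_n\to0$ by $z_n\to0$. The errors need not be centered, identically
distributed, or mutually independent. Theorem~\ref{thm:efficiency} gives the
local asymptotic minimax variance for $\gamma$. When $z_n\to0$ slowly, it equals
\begin{equation*}
	\gamma^2\binom{\alpha-1}{\lceil\alpha/2\rceil-1}^2,
	\qquad \alpha=-1/\gamma .
\end{equation*}
Thus the familiar threshold $\gamma=-1/2$ is the first of infinitely many
transitions, located at $-1/2,-1/4,-1/6,\ldots$. Theorem~\ref{thm:sharp} shows
that errors of a larger order cannot be tolerated, and that without independence
no estimator improves on the bound $\OP(z_n)$.

Section~\ref{sec:prelim} fixes the notation and recalls fractional derivatives.
The estimators and the main results are in Section~\ref{sec:main}, and
Section~\ref{sec:elliptical} treats elliptical distributions. All proofs are
collected in the appendices.

\section{Notations and Preliminaries}
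\label{sec:prelim}

Let $\bm Y=(Y_1,\ldots,Y_n)$ be i.i.d.\ with distribution $F$ and order
statistics $\bm Y_{1,n}\le\cdots\le\bm Y_{n,n}$. Write
$U(t)=F^{\leftarrow}(1-1/t)$ and suppose that $\theta=U(\infty)$ is finite. We
allow $F$ to depend on $n$, so that our limit theorems are locally uniform and
can be compared with lower bounds. Limits are taken as $n\to\infty$, and $C$
denotes constants that may change from line to line. The width of the tail is
\begin{equation*}
	\delta_n=\theta-U(n/k),
\end{equation*}
and we make the following assumptions.
\begin{enumerate}[label={(A\arabic*)}]
	\item $k=k_n\to\infty$ and $k/n\to0$. \label{a:k}
	\item $\delta_n>0$ and, for some sequence $\gamma_n\to\gamma<0$, \label{a:tail}
	\begin{equation*}
		\Delta_n=\sup_{0<u\le1}\left|\frac{\theta-U(n/(ku))}{\delta_n}
		-u^{-\gamma_n}\right|=o\left(k^{-1/2}\right).
	\end{equation*}
\end{enumerate}
Throughout, $\alpha=-1/\gamma$ and $\alpha_n=-1/\gamma_n$.

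For a fixed $F$, Assumption~\ref{a:tail} follows from the usual second-order
condition. Indeed, let $U\in2ERV_{\gamma,\rho}$ with $\gamma<0$, scale function
$a$ and second-order function $A$, see \cite[Section 2.3]{dehaan}. By
\cite[Theorem 2.3.6]{dehaan}, there is $a_0\sim a$ such that
\begin{equation*}
	\sup_{x\ge1}\left|\frac{U(tx)-U(t)}{a_0(t)}-\frac{x^\gamma-1}{\gamma}\right|
	=O(|A(t)|),\qquad t\to\infty .
\end{equation*}
Comparing with $x=\infty$ gives
$\theta-U(tx)=a_0(t)\{x^\gamma/|\gamma|+O(|A(t)|)\}$ uniformly in $x\ge1$. Hence
$\delta_n\sim a(n/k)/|\gamma|$ and, with $\gamma_n=\gamma$, we have
$\Delta_n=O(|A(n/k)|)$. So \ref{a:tail} holds if $\sqrt kA(n/k)\to0$. If
$\rho<0$, then also $\theta-U(t)\sim ct^\gamma$ for some $c>0$, see
\cite[Lemma 4]{piv}.

Let $\T$ be the set of smooth functions on $\R$ with compact support in
$(-\infty,1)$. For an integer $m\ge1$, let $\T_m$ consist of those $\phi\in\T$
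with $\phi(0)=\cdots=\phi^{(m)}(0)=0$. Let $\T_\infty$ consist of those with
support in $(0,1)$. The Weyl derivative of $\phi\in\T$ of order $\beta>0$ is
\begin{equation*}
	D^\beta\phi(x)=\frac{(-1)^N}{\Gamma(N-\beta)}\int_0^\infty
	y^{N-\beta-1}\phi^{(N)}(x+y)\dd y ,
\end{equation*}
where the choice of the integer $N>\beta$ is immaterial. It is smooth in
$(\beta,x)$ and vanishes to the right of the support of $\phi$. We write
\begin{equation*}
	\langle f,g\rangle_\beta=\int_0^1f(x)g(x)\,\beta x^{\beta-1}\dd x ,
\end{equation*}
with corresponding norm $\|\cdot\|_\beta$ and Hilbert space $\mathcal H_\beta$.
The following identities are classical, see \cite{samko}.

\begin{lemma}\label{lem:weyl}
	Let $\phi\in\T$, $e\in\R$, and let $j$ be an integer with $0\le j<\beta$. Then
	\begin{equation}\label{eq:weyl}
		\int_0^\infty D^\beta\phi(e+x)\,x^{\beta-j-1}\dd x
		=(-1)^j\,\Gamma(\beta-j)\,\phi^{(j)}(e).
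	\end{equation}
	If $\phi\in\T_\infty$, then
	$\langle D^\beta\phi,\ln\rangle_\beta=\Gamma(\beta+1)\int_0^1\phi(x)x^{-1}\dd x$.
\end{lemma}

\section{Main Results}
\label{sec:main}

Instead of $\bm Y$, we observe $\hat{\bm Y}=(\hat Y_1,\ldots,\hat Y_n)$.
\begin{enumerate}[start=3,label={(A\arabic*)}]
	\item $\hat Y_i=Y_i+\varepsilon_i$, where the vector
	$(\varepsilon_1,\ldots,\varepsilon_n)$ is independent of $\bm Y$ and
	$\max_i|\varepsilon_i|=\OP(h_n)$. \label{a:error}
\end{enumerate}
The law of the error vector is unknown and may depend on $n$. For example,
$N(0,\sigma_n^2)$ errors satisfy \ref{a:error} with $h_n=\sigma_n\sqrt{\ln n}$,
and multiplicative errors are covered by taking logarithms. We set
\begin{equation*}
	z_n=h_n/\delta_n .
\end{equation*}
For a fixed $F$ with $\theta>0$, this is of the same order as the quantity $z_n$
of \cite{piv}.

The estimator comes from the following observation. In units of $\delta_n$, the
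distance from a tail observation to the endpoint has a density nearly
proportional to $x^{\alpha-1}$. An error shifts this distance by some amount
$e$. By \eqref{eq:weyl}, the mean of $D^\alpha\phi$ at the shifted distance is
proportional to $\phi(e)$. If $\phi\in\T_\infty$, this mean is exactly zero for
every small $e$, so the distribution of the errors drops out.

\begin{definition}\label{def:kernel}
	A \emph{smooth family} in $\T$, or in $\T_m$, is a sum
	$\phi_\beta=\sum_l\chi_l(\beta)\varphi_l$, $\beta>0$, where the $\varphi_l$
	belong to that class, the $\chi_l$ are smooth, and only finitely many $\chi_l$
	are nonzero on each compact subset of $(0,\infty)$. A \emph{kernel of order}
	$m\in\{1,2,\ldots,\infty\}$ is a family $K_\beta=D^\beta\phi_\beta$, where
	$\phi_\beta$ is a smooth family in $\T_m$ and
	$\langle K_\beta,\ln\rangle_\beta=1$ for all $\beta>0$.
\end{definition}

By Lemma~\ref{lem:weyl}, any $\varphi\in\T_\infty$ with
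$\int\varphi(x)x^{-1}\dd x=1$ gives the kernel
$K_\beta=D^\beta\varphi/\Gamma(\beta+1)$ of infinite order.

We first standardize the sample with Pickands-type estimators \cite{pickands}.
For $j\in\{1,2,4\}$, let $y_j=\hat{\bm Y}_{n-j\lfloor k/8\rfloor,n}$, and put
\begin{equation*}
	\tilde\gamma=\log_2\frac{y_1-y_2}{y_2-y_4},\quad
	\tilde\theta=y_1+\frac{y_1-y_2}{2^{-\tilde\gamma}-1},\quad
	\tilde\delta=2^{-\tilde\gamma}(\tilde\theta-y_4),\quad
	T_i=\frac{\tilde\theta-\hat Y_i}{\tilde\delta}.
\end{equation*}
Let $\tilde\alpha=-1/\tilde\gamma$, and let $\hat\alpha$ be the solution
$\beta\in[\tilde\alpha/2,2\tilde\alpha]$ of
\begin{equation}\label{eq:estimating}
	\sum_{i=1}^nK_\beta(T_i)=0
\end{equation}
that is nearest to $\tilde\alpha$, taking the smaller one in case of a tie. Next,
fix $\psi_0\in\T$ that equals one near the origin, and let
$\psi_1(x)=x\psi_0(x)$. For $j\in\{0,1\}$, put
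\begin{equation*}
	B_j=\frac{1}{k\,\Gamma(\hat\alpha+1)}\sum_{i=1}^nD^{\hat\alpha}\psi_j(T_i).
\end{equation*}
Our estimators of the index and of the quantile $U(1/p)$ are
\begin{equation}\label{eq:estimators}
	\hat\gamma(\hat{\bm Y})=-\frac1{\hat\alpha}
	\quad\text{and}\quad
	\hat x_p(\hat{\bm Y})=\tilde\theta-\tilde\delta
	\left(\frac{B_1}{B_0}+\left(\frac{np}{kB_0}\right)^{1/\hat\alpha}\right).
\end{equation}
If $\tilde\gamma\ge0$, if $B_0\le0$, or if some step is undefined, we set
$\hat\gamma=-1$ and $\hat x_p=\hat{\bm Y}_{n,n}$. The choice $p=0$ estimates the
endpoint. Under changes of location and scale, $\hat\gamma$ is invariant and
$\hat x_p$ is equivariant. Neither estimator uses $h_n$.

\begin{theorem}\label{thm:main}
	Let the kernel have order $m\in\{1,2,\ldots,\infty\}$. Suppose that
	\ref{a:k}--\ref{a:error} hold, and that
	\begin{enumerate}[start=4,label={(A\arabic*)}]
		\item $z_n\to0$ and, if $m<\infty$, also $\sqrt k\,z_n^{m+1}\to0$.
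		\label{a:z}
	\end{enumerate}
	Then
	\begin{equation*}
		\sqrt k\left(\hat\gamma(\hat{\bm Y})-\hat\gamma(\bm Y)\right)\toP0
		\quad\text{and}\quad
		\sqrt k\left(\hat\gamma(\hat{\bm Y})-\gamma_n\right)\toD
		N\left(0,\gamma^4\|K_\alpha\|_\alpha^2\right).
	\end{equation*}
	Furthermore, let $p=p_n\ge0$ satisfy $np=o(k)$, and let
	$\bar\varepsilon=n^{-1}\sum_i\varepsilon_i$. Then
	\begin{equation*}
		\sqrt k\,\frac{\hat x_p(\hat{\bm Y})-\hat x_p(\bm Y)-\bar\varepsilon}
		{\delta_n}\toP0
		\quad\text{and}\quad
		\sqrt k\,\frac{\hat x_p(\hat{\bm Y})-U(1/p)-\bar\varepsilon}{\delta_n}
		\toD N\left(0,\|L\|_\alpha^2\right),
	\end{equation*}
	where $L=\left(D^\alpha\psi_1-\langle D^\alpha\psi_1,\ln\rangle_\alpha
	K_\alpha\right)/\Gamma(\alpha+1)$.
\end{theorem}

\begin{remark}
	The term $\bar\varepsilon$ is unavoidable, because a shift common to all errors
	cannot be told from a shift of $F$. For uncorrelated centered errors with
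	variances $O(h_n^2)$, we have
	$\bar\varepsilon=\OP(h_n/\sqrt n)=\oP(\delta_n/\sqrt k)$, and the term can be
	omitted. Extreme quantiles are then estimated with an accuracy that may be
	almost $\sqrt k$ times finer than the errors themselves.
\end{remark}

We turn to the cost of this robustness. Let $J=J(m,\alpha)$ be the largest
integer with $J\le m$ and $J<\alpha/2$, and define
\begin{equation}\label{eq:v}
	v_m(\gamma)=\gamma^2\binom{\alpha-1}{J}^2
	=\gamma^2\prod_{j=1}^J\left(\frac{\alpha-j}{j}\right)^2 .
\end{equation}
This function is continuous in $\gamma$, since the $j$th factor equals one at
$\alpha=2j$.

\begin{theorem}\label{thm:efficiency}
	Let $m\in\{1,2,\ldots,\infty\}$.
	\begin{enumerate}
		\item For every $\eta>0$, there is a kernel of order $m$ such that
		$\gamma^4\|K_\alpha\|_\alpha^2\le(1+\eta)v_m(\gamma)$ simultaneously for all
		$\gamma<0$.
		\item Let $\gamma<0$, suppose \ref{a:k}, and let $z_n>0$ satisfy $z_n\to0$
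		and $\sqrt kz_n^J\to\infty$. There are models $\PP_{n,t}$, $t\in\R$, with
		i.i.d.\ centered errors and extreme value indices
		$\gamma_{n,t}=-1/(\alpha+t/\sqrt k)$, that have the following two properties.
		Along every bounded sequence $t_n$, they satisfy \ref{a:tail} with
		$\gamma_n=\gamma_{n,t_n}$ and \ref{a:error} with $h_n=z_n\delta_n$. Moreover,
		every sequence of estimators $\check\gamma_n=\check\gamma_n(\hat{\bm Y})$
		satisfies
		\begin{equation}\label{eq:lam}
			\lim_{T\to\infty}\liminf_{n\to\infty}\sup_{|t|\le T}
			\EE_{n,t}\,w\left(\sqrt k\,|\check\gamma_n-\gamma_{n,t}|\right)
			\ge\EE\,w\left(\sqrt{v_m(\gamma)}\,|Z|\right)
		\end{equation}
		for all bounded, continuous, nondecreasing $w\ge0$, where $Z\sim N(0,1)$.
	\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} applies along every bounded sequence $t_n$, so the two
parts match. If $\sqrt kz_n^m\to\infty$ and $\sqrt kz_n^{m+1}\to0$, then
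$v_m(\gamma)$ is the local asymptotic minimax variance. If $z_n\to0$ more slowly
than every negative power of $k$, this variance is
\begin{equation*}
	v_\infty(\gamma)=
	\begin{cases}
		\gamma^2, & \gamma\le-1/2,\\
		(1+\gamma)^2, & -1/2<\gamma\le-1/4,\\
		(1+\gamma)^2(1+2\gamma)^2/(4\gamma^2), & -1/4<\gamma\le-1/6,
	\end{cases}
\end{equation*}
and so on.

\begin{remark}
	The first two values are the classical error-free ones. The variance $\gamma^2$
	corresponds to a known endpoint, cf.\ \cite{falk}, and $(1+\gamma)^2$ is the
	variance of the maximum likelihood estimator \cite{drees}. Thus, for
	$\gamma\le-1/4$, independent errors with $z_n\to0$ cost nothing. For
	$\gamma>-1/4$, every estimator pays as soon as $\sqrt kz_n^2\to\infty$. For
	instance, $v_1(-0.1)=0.81$, whereas $v_\infty(-0.1)=158.76$. The reason is that
	the $j$th moment of the errors acts as a nuisance parameter with score
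	proportional to $x^{-j}$, and this score lies in $\mathcal H_\alpha$ exactly
	when $j<\alpha/2$. We make no efficiency claim for $\hat x_p$, and we do not
	determine the variance at the boundaries where $\sqrt kz_n^j$ has a finite
	positive limit.
\end{remark}

The last result of this section shows how far the assumptions can be relaxed.

\begin{theorem}\label{thm:sharp}
	Let $\gamma<0$ and suppose \ref{a:k}.
	\begin{enumerate}
		\item For a kernel of infinite order, there is $z_*>0$, depending only on
		$\gamma$, the kernel and $\psi_0$, with the following property. Suppose that
		\ref{a:tail} holds with $O$ in place of $o$, that the errors are independent of
		$\bm Y$, and that $\PP(\max_i|\varepsilon_i|\le z_*\delta_n)\to1$. Then, for
		$np=o(k)$,
		\begin{equation*}
			\hat\gamma(\hat{\bm Y})-\gamma_n=\OP(k^{-1/2}),\qquad
			\hat x_p(\hat{\bm Y})-U(1/p)-\bar\varepsilon=\OP(\delta_nk^{-1/2}).
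		\end{equation*}
		\item For every $z>1/2$, there is $\gamma'\in(\gamma,0)$ with the following
		property. For all large $n$, two models with indices $\gamma$ and $\gamma'$
		give $\hat{\bm Y}$ the same law. Both have $\Delta_n=0$ and i.i.d.\ errors that
		are independent of $\bm Y$ and bounded by $z\delta_n$.
		\item Let $z_n>0$ and $z_n\to0$. If the errors may depend on $\bm Y$, two
		models with indices $\gamma$ and $\gamma(1+z_n)$ give $\hat{\bm Y}$ the same
		law. Both have $\Delta_n=0$ and errors bounded by $z_n\delta_n$.
	\end{enumerate}
\end{theorem}

In Part 2, no estimator is consistent in both models. In Part 3, no estimator has
error $\oP(z_n)$ in both.

\begin{remark}
	Let $F$ be fixed, with $\rho<0$ and $A(t)=O(t^\rho)$. Take $k$ to be a large
	multiple of $n^{2|\rho|/(1+2|\rho|)}$. By Part 1, the usual error-free rate
	$n^{-|\rho|/(1+2|\rho|)}$ is kept under independent errors bounded by
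	$Cn^{-|\gamma|/(1+2|\rho|)}$. For $\gamma=-1/4$ and $\rho=-1$, this allows errors
	of order $n^{-1/12}$, while the condition $\sqrt kz_n=O(1)$ allows $n^{-5/12}$.
\end{remark}

\section{Extreme Quantile Region Estimation for Noisy Elliptical Observations}
\label{sec:elliptical}

We now return to the setting of \cite[Section 4]{piv}, and let the vectors
themselves be observed with errors.

\subsection{The Model and Its Assumptions}

Let $X\stackrel{\mathcal D}{=}\mu+\mathcal R\Sigma^{1/2}S$ be a fixed
$d$-variate elliptical vector. Here $\Sigma$ is symmetric positive definite with
$\det\Sigma=1$, the vector $S$ is uniform on the unit sphere, and the generating
variate $\mathcal R\ge0$ is independent of $S$. In this section, $U$, $\theta$
and $\delta_n$ refer to $\mathcal R$. With
$\|x\|_\Sigma=\sqrt{x^\intercal\Sigma^{-1}x}$ and $r_p=U(1/p)$, the quantile
regions are
\begin{equation*}
	Q_p=\{x\in\R^d:\|x-\mu\|_\Sigma\ge r_p\}.
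\end{equation*}
Within the support of $X$, the region $Q_p$ is a shell of width $\theta-r_p$.

Let $\bm X=(X_1,\ldots,X_n)$ consist of i.i.d.\ copies of $X$. We observe
$\hat X_i=X_i+E_i$, and from these we compute estimators $\hat\mu$ and
$\hat\Sigma$, the latter symmetric positive definite. We assume the following.
\begin{enumerate}[start=5,label={(A\arabic*)}]
	\item $U\in2ERV_{\gamma,\rho}$ with $\gamma<0$, and $\sqrt kA(n/k)\to0$.
	\label{a:radial}
	\item $(E_1,\ldots,E_n)$ is independent of $\bm X$, and
	$\max_i\|E_i\|=\OP(h_n)$.
	\item $\|\hat\mu-\mu\|+\|\hat\Sigma-\Sigma\|=\OP(h_n')$, where $0<h_n'=O(h_n)$.
	\label{a:locscat}
	\item $z_n=h_n/\delta_n\to0$ and $\sqrt kh_n\to0$. \label{a:h}
\end{enumerate}
The second condition in \ref{a:h} is the one used for heavy tails in
\cite[Lemma 2]{piv}.

\subsection{The Estimator and Its Consistency}

Let $\hat R_i=\|\hat X_i-\hat\mu\|_{\hat\Sigma}$ and
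$\hat{\bm R}=(\hat R_1,\ldots,\hat R_n)$. Using \eqref{eq:estimators} with a
kernel of infinite order, we set
\begin{equation*}
	\hat Q_p=\left\{x\in\R^d:\|x-\hat\mu\|_{\hat\Sigma}\ge
	\hat x_p(\hat{\bm R})\right\}.
\end{equation*}
If $\hat\mu$ is affine equivariant and $\hat\Sigma$ is affine equivariant up to a
scalar factor, then $\hat Q_p$ is affine equivariant, because $\hat x_p$ is scale
equivariant.

\begin{theorem}\label{thm:elliptical}
	Under \ref{a:k} and \ref{a:radial}--\ref{a:h},
	\begin{equation*}
		\sqrt k\left(\hat\gamma(\hat{\bm R})-\gamma\right)\toD
		N\left(0,\gamma^4\|K_\alpha\|_\alpha^2\right).
	\end{equation*}
	If, in addition, $p=p_n>0$ satisfies $np=o(k)$ and
	$\delta_n/\sqrt k+h_n'=o(\theta-r_p)$, then
	\begin{equation*}
		\frac{\PP(X\in\hat Q_p\triangle Q_p)}{p}\toP0,
	\end{equation*}
	where the probability is over a new error-free observation $X$, given the data.
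\end{theorem}

\begin{remark}
	Suppose that the errors are i.i.d., centered and bounded by $h_n\ge n^{-1/2}$.
	The sample mean and the sample covariance matrix, scaled to determinant one,
	then satisfy \ref{a:locscat} with $h_n'=n^{-1/2}+h_n^2$. For example, let
	$\gamma=-1/4$, $\rho=-1$, $p=1/n$ and $k\sim n^{1/3}$. The shell to be estimated
	has width of order $n^{-1/4}$, and Theorem~\ref{thm:elliptical} gives
	consistency for all $h_n=o(n^{-1/6})$. In contrast, $\sqrt kz_n\to0$ forces
	$h_n=o(n^{-1/4})$ for every choice of $k$.
\end{remark}

\begin{remark}
	Without measurement errors and with $\sqrt n$-consistent $\hat\mu$ and
	$\hat\Sigma$, Assumption~\ref{a:h} reduces to $\sqrt n\,\delta_n\to\infty$. For
	$\rho<0$, this is compatible with \ref{a:radial} whenever $\gamma>\rho-1/2$. The
	limit law of the index estimator thus extends below $\gamma=-1/2$.
\end{remark}

\appendix
\section*{Appendices}

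\section{Proofs of Sections \ref{sec:prelim} and \ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:weyl}]
	For $c>0$, Fubini's theorem and the beta integral give
	\begin{equation*}
		\int_0^\infty D^\beta\phi(e+x)x^{c-1}\dd x
		=\frac{(-1)^N\Gamma(c)}{\Gamma(N-\beta+c)}
		\int_0^\infty\phi^{(N)}(e+y)y^{N-\beta+c-1}\dd y .
	\end{equation*}
	For $c=\beta-j$, the power of $y$ is the integer $N-j-1$, and repeated
	integration by parts yields \eqref{eq:weyl}. If $\phi\in\T_\infty$ and $e=0$,
	then $N$ integrations by parts turn the right-hand side into
	$\Gamma(c)\Gamma(c-\beta)^{-1}\int\phi(y)y^{c-\beta-1}\dd y$. Since
	$1/\Gamma(y)\sim y$ as $y\to0$, differentiation at $c=\beta$ gives the second
	claim.
\end{proof}

Before proving Theorem~\ref{thm:main}, we introduce some notation and three
lemmas. We may assume that $Y_i=U(1/W_i)$, where the $W_i$ are i.i.d.\ uniform on
$(0,1)$ and independent of the errors. Let $V_i=(nW_i/k)^{1/\alpha_n}$. On
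$(0,1]$, this variable has density $(k/n)\alpha_nx^{\alpha_n-1}$. By the
definition of $\Delta_n$ and the monotonicity of $U$,
\begin{equation}\label{eq:coupling}
	\left|\frac{\theta-Y_i}{\delta_n}-V_i\right|\le\Delta_n\ \text{ if }V_i\le1,
	\qquad \frac{\theta-Y_i}{\delta_n}\ge1\ \text{ if }V_i>1 .
\end{equation}
For a bounded function $g$ on $(0,\infty)$ that vanishes on $[1,\infty)$, the
Lindeberg central limit theorem gives
\begin{equation}\label{eq:clt}
	Z_n(g)=\frac1{\sqrt k}\sum_{i=1}^n\left(g(V_i)-\EE g(V_i)\right)
	\toD N\left(0,\|g\|_\alpha^2\right).
\end{equation}

To cover the elliptical application at the same time, we allow errors of the more
general form
\begin{equation}\label{eq:general}
	\hat Y_i=Y_i-\delta_n\left(e_i(\hat\omega)+\zeta_i\right),
\end{equation}
subject to the following conditions.
\begin{enumerate}[label={(E\arabic*)}]
	\item $\hat\omega=\OP(1)$ is a random vector of fixed dimension $d'$. It may
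	depend on the data in any way. \label{e:1}
	\item The random functions $e_1,\ldots,e_n$ on $\R^{d'}$ are jointly
	independent of $(W_1,\ldots,W_n)$. For every cube $B$ and every $\ell$, we have
	$\max_i\|e_i\|_{C^\ell(B)}=\OP(z_n)$. \label{e:2}
	\item $\max_i|\zeta_i|=\OP(z_n)$ and $\max_{i:V_i\le1}|\zeta_i|=\oP(k^{-1/2})$.
	\label{e:3}
\end{enumerate}
Assumption~\ref{a:error} is the case $e_i\equiv-\varepsilon_i/\delta_n$ and
$\zeta_i=0$. We write
\begin{equation*}
	\hat V_i=\frac{\theta-\hat Y_i}{\delta_n},\quad
	\hat z_n=\max_i\frac{|\hat Y_i-Y_i|}{\delta_n},\quad
	\tilde b=\frac{\tilde\theta-\theta}{\tilde\delta},\quad
	\tilde s=\frac{\delta_n}{\tilde\delta},
\end{equation*}
so that $T_i=\tilde b+\tilde s\hat V_i$. Under \ref{e:1}--\ref{e:3}, we have
$\hat z_n=\OP(z_n)$.

\begin{lemma}\label{lem:pilot}
	Suppose \ref{a:k}, and \ref{a:tail} with $O$ in place of $o$. There are
	constants $c_0,C_0>0$, depending only on $\gamma$, and nonnegative variables
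	$\xi_n=\OP(k^{-1/2})$ such that
	\begin{equation*}
		|\tilde\alpha-\alpha_n|+|\tilde b|+|\tilde s-1|\le C_0(\hat z_n+\xi_n)
	\end{equation*}
	whenever $n$ is large and $\hat z_n+\xi_n\le c_0$.
\end{lemma}

\begin{proof}
	Let $j\in\{1,2,4\}$. The mean and variance of uniform order statistics give
	$(n/k)\bm W_{j\lfloor k/8\rfloor+1,n}=j/8+\OP(k^{-1/2})$. The errors move each
	order statistic by at most $\delta_n\hat z_n$. By \eqref{eq:coupling}, the three
	numbers $(\theta-y_j)/\delta_n$ therefore differ from $(j/8)^{1/\alpha_n}$ by at
	most $\hat z_n+\xi_n$, with $\xi_n=\OP(k^{-1/2})$. The vector
	$(\tilde\alpha,\tilde b,\tilde s)$ is a fixed function of these three numbers.
	This function is smooth near $((j/8)^{1/\alpha})_j$ and takes the value
	$(\alpha_n,0,1)$ at $((j/8)^{1/\alpha_n})_j$, which proves the bound.
\end{proof}

Let $\phi_\beta$ be a smooth family in $\T$. Choose
$0<\kappa<\min\{1,\alpha\}/4$ so small that $\phi_\beta$ vanishes on
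$[1-3\kappa,\infty)$ for $|\beta-\alpha|\le\kappa$. Let $\mathcal N$ be the box of
all $\tau=(\beta,b,s)$ whose coordinates are within $\kappa$ of those of
$\tau_0=(\alpha,0,1)$. For $\tau\in\mathcal N$, define
\begin{align*}
	g(\tau,x)&=(D^\beta\phi_\beta)(b+sx), &
	\Phi(\tau,e,c)&=\int_0^\infty g(\tau,x+e)\,cx^{c-1}\dd x,\\
	\Psi_n(\tau)&=\frac1k\sum_{i=1}^ng(\tau,\hat V_i), &
	M_n(\tau)&=\frac1n\sum_{i=1}^n\Phi(\tau,e_i(\hat\omega),\alpha_n).
\end{align*}

\begin{lemma}\label{lem:sums}
	Suppose \ref{a:k}, \ref{a:tail}, \ref{e:1}--\ref{e:3}, and $z_n\to0$. Then
	\begin{equation}\label{eq:sup}
		\sup_{\tau\in\mathcal N}|\Psi_n(\tau)-M_n(\tau)|=\OP(k^{-1/2}).
	\end{equation}
	Moreover, for any random sequence $\hat\tau\toP\tau_0$,
	\begin{equation}\label{eq:local}
		\sqrt k\left(\Psi_n(\hat\tau)-M_n(\hat\tau)\right)
		=Z_n(D^\alpha\phi_\alpha)+\oP(1).
	\end{equation}
\end{lemma}

\begin{proof}
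	By \ref{e:1}, it suffices to work on the event $\hat\omega\in B$ for a fixed cube
	$B$. Fix an integer $\ell>1+(3+d')/2$ and let
	$e_n^*=\max_i\|e_i\|_{C^\ell(B)}$. With probability tending to one,
	$e_n^*\le\kappa$ and $\hat z_n\le\kappa$. The function $g$ has bounded derivatives
	of every order on $\mathcal N\times[-1,\infty)$. It vanishes for $x\ge1-\kappa$,
	since then $b+sx\ge1-3\kappa$.

	If $V_i>1$, then both $g(\tau,\hat V_i)$ and $g(\tau,V_i+e_i(\hat\omega))$ vanish
	by \eqref{eq:coupling}. If $V_i\le1$, they differ by at most
	$C(\Delta_n+|\zeta_i|)$, and there are $\OP(k)$ such indices. Hence, uniformly on
	$\mathcal N$,
	\begin{equation}\label{eq:reduction}
		\sqrt k\left(\Psi_n(\tau)-M_n(\tau)\right)
		=G_n(\tau,\hat\omega)+\OP(\sqrt k\Delta_n)+\oP(1),
	\end{equation}
	where
	\begin{equation*}
		G_n(\tau,\omega)=\frac1{\sqrt k}\sum_{i=1}^n\left(g(\tau,V_i+e_i(\omega))
		-\frac kn\Phi(\tau,e_i(\omega),\alpha_n)\right).
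	\end{equation*}

	Condition on the functions $e_i$, with $e_n^*\le\kappa$. The summands of $G_n$
	are then independent and centered. Let $G_n^0(\tau)=Z_n(g(\tau,\cdot))$. Every
	partial derivative in $(\tau,\omega)$, of order at most $\ell$, of
	$g(\tau,V_i+e_i(\omega))-g(\tau,V_i)$ is bounded by $Ce_n^*\mathbf 1\{V_i\le1\}$.
	Since $\PP(V_i\le1)=k/n$, the corresponding derivative of $G_n-G_n^0$ has
	conditional second moment at most $C(e_n^*)^2$ at every point. We integrate this
	over the box $\mathcal N\times B$ and use the Sobolev embedding
	$H^\ell\subset C^1$ on this box. This gives
	\begin{equation*}
		\EE\Big(\sup_{\mathcal N\times B}|G_n-G_n^0|^2\,\Big|\,e_1,\ldots,e_n\Big)
		\le C(e_n^*)^2 .
	\end{equation*}
	The same argument gives $\EE\|G_n^0\|_{C^1(\mathcal N)}^2\le C$. Together with
	\eqref{eq:reduction}, these bounds prove \eqref{eq:sup}. Since $e_n^*\toP0$, they
	also show that $G_n(\hat\tau,\hat\omega)=G_n^0(\tau_0)+\oP(1)$, which proves
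	\eqref{eq:local}.
\end{proof}

\begin{lemma}\label{lem:expansion}
	Let the kernel have order $m$, and suppose \ref{a:k}, \ref{a:tail}, \ref{a:z} and
	\ref{e:1}--\ref{e:3}. Let $np=o(k)$ and $\bar e=n^{-1}\sum_ie_i(\hat\omega)$. Then
	\begin{align}
		\sqrt k\left(\hat\gamma(\hat{\bm Y})-\gamma_n\right)
		&=\gamma^2Z_n(K_\alpha)+\oP(1),\label{eq:exp-gamma}\\
		\sqrt k\,\frac{\hat x_p(\hat{\bm Y})-U(1/p)+\delta_n\bar e}{\delta_n}
		&=-Z_n(L)+\oP(1).\label{eq:exp-quantile}
	\end{align}
\end{lemma}

\begin{proof}
	We use two identities. For any smooth family, \eqref{eq:weyl} with $j=0$ gives
	\begin{equation}\label{eq:mean}
		M_n(\alpha_n,b,s)=\Gamma(\alpha_n+1)\,s^{-\alpha_n}\,
		\frac1n\sum_{i=1}^n\phi_{\alpha_n}\left(b+se_i(\hat\omega)\right).
	\end{equation}
	If $\phi_\beta(0)=0$ for all $\beta$, then
	$\int_0^\infty D^\beta\phi_\beta(x)x^{\beta-1}\dd x=0$ for all $\beta$.
	Differentiating in $\beta$ gives
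	\begin{equation}\label{eq:slope}
		\partial_\beta\Phi(\tau_0,0,\alpha)
		=-\langle D^\alpha\phi_\alpha,\ln\rangle_\alpha .
	\end{equation}

	\emph{Step 1: the rate of $\hat\alpha$.} Take the family that defines the kernel.
	The derivative in \eqref{eq:slope} then equals $-1$. We decrease $\kappa$ so that
	$\partial_\beta\Phi\le-1/2$ for $\tau\in\mathcal N$, $|e|\le\kappa$ and
	$|c-\alpha|\le\kappa$. By Lemma~\ref{lem:pilot},
	\begin{equation*}
		\max_i|\tilde b+\tilde se_i(\hat\omega)|=\OP(z_n+k^{-1/2}).
	\end{equation*}
	If $m=\infty$, then \eqref{eq:mean} shows that $M_n(\alpha_n,\tilde b,\tilde s)=0$
	with probability tending to one. If $1\le m<\infty$, then
	$|\phi_{\alpha_n}(x)|\le C|x|^{m+1}$, and \ref{a:z} gives
	$(z_n+k^{-1/2})^{m+1}=o(k^{-1/2})$. In both cases,
	\begin{equation}\label{eq:nobias}
		M_n(\alpha_n,\tilde b,\tilde s)=\oP(k^{-1/2}).
	\end{equation}
	Equation \eqref{eq:estimating} reads $\Psi_n(\beta,\tilde b,\tilde s)=0$. The
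	following statements hold with probability tending to one. By \eqref{eq:sup},
	\eqref{eq:nobias} and the bound on the slope, this function of $\beta$ is positive
	at $\alpha-\kappa/4$ and negative at $\alpha+\kappa/4$, so it has a zero in
	between. Also $|\tilde\alpha-\alpha|\le\kappa/4$. Hence $\hat\alpha$ exists and
	$|\hat\alpha-\alpha|\le3\kappa/4$. Using the slope and \eqref{eq:sup} once more,
	\begin{equation*}
		\tfrac12|\hat\alpha-\alpha_n|\le
		|M_n(\hat\alpha,\tilde b,\tilde s)-M_n(\alpha_n,\tilde b,\tilde s)|
		=\OP(k^{-1/2}).
	\end{equation*}

	\emph{Step 2: the expansion of $\hat\alpha$.} We now have
	$\hat\tau=(\hat\alpha,\tilde b,\tilde s)\toP\tau_0$. The mean value theorem,
	\eqref{eq:local}, \eqref{eq:slope} and \eqref{eq:nobias} give
	\begin{equation*}
		0=\sqrt k\,\Psi_n(\hat\tau)
		=-(1+\oP(1))\sqrt k(\hat\alpha-\alpha_n)+Z_n(K_\alpha)+\oP(1).
	\end{equation*}
	Thus $\sqrt k(\hat\alpha-\alpha_n)=Z_n(K_\alpha)+\oP(1)$. The derivative of
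	$-1/\beta$ at $\alpha$ is $\gamma^2$, and $B_0\toP1$ by \eqref{eq:B} below, so
	\eqref{eq:exp-gamma} follows.

	\emph{Step 3: the quantile.} Take the constant families $\psi_0$ and $\psi_1$. With
	probability tending to one, all points $\tilde b+\tilde se_i(\hat\omega)$ lie in
	the set where $\psi_0=1$. By \eqref{eq:sup}, \eqref{eq:mean} and Step 1,
	\begin{equation}\label{eq:B}
		B_j=\tilde s^{-\alpha_n}(\tilde b+\tilde s\bar e)^j+\OP(k^{-1/2}),
		\qquad j\in\{0,1\}.
	\end{equation}
	Since $\psi_1(0)=0$, we can refine this for $j=1$ by using \eqref{eq:local} and
	\eqref{eq:slope}:
	\begin{align*}
		\Gamma(\hat\alpha+1)B_1
		={}&\Gamma(\alpha_n+1)\tilde s^{-\alpha_n}(\tilde b+\tilde s\bar e)
		-\langle D^\alpha\psi_1,\ln\rangle_\alpha(\hat\alpha-\alpha_n)\\
		&+k^{-1/2}Z_n(D^\alpha\psi_1)+\oP(k^{-1/2}).
	\end{align*}
	We divide by $\Gamma(\hat\alpha+1)B_0$, and use Step 2 together with
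	$\tilde b+\tilde s\bar e=\oP(1)$. This gives
	$B_1/B_0=\tilde b+\tilde s\bar e+k^{-1/2}Z_n(L)+\oP(k^{-1/2})$, that is,
	\begin{equation}\label{eq:endpoint}
		\tilde\theta-\tilde\delta B_1/B_0
		=\theta-\delta_n\bar e-\delta_nk^{-1/2}\left(Z_n(L)+\oP(1)\right).
	\end{equation}
	Next, \eqref{eq:B} yields
	$\tilde\delta B_0^{-1/\hat\alpha}=\delta_n(1+\OP(k^{-1/2}))$. Let $u=np/k\to0$.
	Since $u^{1/(2\alpha)}\ln u\to0$, the mean value theorem gives
	$u^{1/\hat\alpha}=u^{1/\alpha_n}+\oP(k^{-1/2})$, and this is trivial if $u=0$.
	Therefore,
	\begin{equation}\label{eq:gap}
		\tilde\delta(u/B_0)^{1/\hat\alpha}
		=\theta-U(1/p)+O(\delta_n\Delta_n)+\oP(\delta_nk^{-1/2}).
	\end{equation}
	Subtracting \eqref{eq:gap} from \eqref{eq:endpoint} proves
	\eqref{eq:exp-quantile}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
	Apply Lemma~\ref{lem:expansion} with $\zeta_i=0$, once with
	$e_i\equiv-\varepsilon_i/\delta_n$ and once with $e_i\equiv0$. The leading terms
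	on the right-hand sides are the same in both cases, which gives the two
	statements on convergence in probability. The limit laws follow from
	\eqref{eq:clt}.
\end{proof}

The next lemma identifies the efficient score. Its first part is a limiting case
of the classical distance formula for M\"untz spaces, see \cite{borwein}.

\begin{lemma}\label{lem:projection}
	Let $J=J(m,\alpha)$, and let $\mathcal P\subset\mathcal H_\alpha$ be the span of
	$1,x^{-1},\ldots,x^{-J}$. Let $\Lambda$ be the orthogonal projection of $\ln$ onto
	$\mathcal P^\perp$. Then
	\begin{equation*}
		\|\Lambda\|_\alpha^2=\langle\Lambda,\ln\rangle_\alpha
		=\gamma^4/v_m(\gamma),
	\end{equation*}
	and $\Lambda$ lies in the closure of $\{D^\alpha\phi:\phi\in\T_m\}$ in
	$\mathcal H_\alpha$.
\end{lemma}

\begin{proof}
	Write $\Lambda(x)=\ln x+\sum_{j=0}^Jb_jx^{-j}$. For $y>J-\alpha$,
	\begin{equation*}
		\langle\Lambda,x^y\rangle_\alpha
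		=-\frac{\alpha}{(y+\alpha)^2}+\sum_{j=0}^J\frac{\alpha b_j}{y+\alpha-j}.
	\end{equation*}
	Over the common denominator, the numerator has degree at most $J+1$. By
	orthogonality, it vanishes at $y=0,-1,\ldots,-J$. Hence
	\begin{equation*}
		\langle\Lambda,x^y\rangle_\alpha
		=\frac{cy}{(y+\alpha)^2}\prod_{j=1}^J\frac{y+j}{y+\alpha-j}
	\end{equation*}
	for some constant $c$. Comparing the double poles at $y=-\alpha$ gives
	$c=\prod_{j=1}^Jj/(\alpha-j)$. Differentiating at $y=0$ gives
	$\langle\Lambda,\ln\rangle_\alpha=c^2/\alpha^2=\gamma^4/v_m(\gamma)$.

	For the second claim, it suffices to show that any $g\in\mathcal H_\alpha$
	orthogonal to all $D^\alpha\phi$, $\phi\in\T_m$, belongs to $\mathcal P$. Let
	$f(x)=g(x)x^{\alpha-1}$, which is integrable on $(0,1)$, and let
	$I^cf(y)=\Gamma(c)^{-1}\int_0^y(y-x)^{c-1}f(x)\dd x$. For every
	$\phi\in\T_\infty\subset\T_m$, Fubini's theorem gives
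	\begin{equation*}
		0=\int_0^1fD^\alpha\phi=(-1)^N\int_0^1\phi^{(N)}I^{N-\alpha}f .
	\end{equation*}
	So $I^{N-\alpha}f$ agrees almost everywhere on $(0,1)$ with a polynomial of degree
	less than $N$. Then $I^Nf=I^\alpha I^{N-\alpha}f$ is a linear combination of
	$x^\alpha,\ldots,x^{\alpha+N-1}$. Differentiating $N$ times shows that
	$g(x)=\sum_{j=0}^{N-1}b_j'x^{-j}$. Since $g\in\mathcal H_\alpha$, we have $b_j'=0$
	for $j\ge\alpha/2$. Finally, if $m<j<\alpha/2$, take
	$\phi(x)=x^j\psi_0(x)\in\T_m$. By \eqref{eq:weyl},
	$0=\langle g,D^\alpha\phi\rangle_\alpha=(-1)^j\alpha\Gamma(\alpha-j)j!\,b_j'$.
	Thus $g\in\mathcal P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficiency}]
	\emph{Part 1.} Fix $\alpha>0$. By Lemma~\ref{lem:projection}, there is
	$\varphi\in\T_m$ such that, at $\beta=\alpha$,
	\begin{equation*}
		\langle D^\beta\varphi,\ln\rangle_\beta>0
		\quad\text{and}\quad
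		\frac{\|D^\beta\varphi\|_\beta^2}{\langle D^\beta\varphi,\ln\rangle_\beta^2}
		<(1+\eta)\beta^4v_m(-1/\beta).
	\end{equation*}
	By continuity, both inequalities hold on an open interval around $\alpha$. Take a
	locally finite smooth partition of unity $(\pi_l)$ on $(0,\infty)$ such that each
	$\pi_l$ has compact support in one of these intervals. Let $\varphi_l$ be the
	function belonging to that interval. The choice
	$\chi_l(\beta)=\pi_l(\beta)/\langle D^\beta\varphi_l,\ln\rangle_\beta$ defines a
	kernel of order $m$, and the triangle inequality gives the claimed bound.

	\emph{Part 2, construction of the models.} Write $z=z_n$ and $\nu=t/\sqrt k$. Let
	$f$ be smooth and positive on $(0,\infty)$, with $f(x)=\alpha x^{\alpha-1}$ on
	$(0,2]$ and $f=1$ on $[3,\infty)$. Let $q\ge0$ be smooth, with $q=0$ on $(0,2]$ and
	$q(x)=x$ on $[3,\infty)$. For large $n$, there is $\lambda_n>0$ such that
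	$f_n=fe^{-\lambda_nq}$ has integral $n/k$, and $\lambda_n\to0$. We extend $f_n$ and
	its perturbations by zero to $(-\infty,0]$.

	On $(0,1)$, the ratio $f^{(j)}/f$ is a nonzero multiple of $x^{-j}$ for $j\le J$.
	So there are constants $c_0,\ldots,c_J$ such that, on $(0,1)$,
	\begin{equation*}
		\Lambda=\ln+\frac1\alpha+c_0+\frac uf,
		\qquad\text{where } u=\sum_{j=1}^Jc_jf^{(j)} .
	\end{equation*}
	Put $u_n=\sum_{j=1}^Jc_jf_n^{(j)}$ and
	\begin{equation*}
		f_{n,t}(x)=
		\begin{cases}
			(1+c_0\nu)(\alpha+\nu)x^{\alpha+\nu-1}, & 0<x\le1,\\
			f_n(x)-\nu u_n(x), & x>1 .
		\end{cases}
	\end{equation*}
	This function is positive for large $n$, since $|u_n|\le Cf_n$ on $(1,\infty)$.
	For $1\le j\le J$, the function $f_n^{(j-1)}$ tends to zero at both $0$ and
	$\infty$, so $\int_0^\infty u_n=0$. Hence
	\begin{equation*}
		\int f_{n,t}-\frac nk=\nu\left(c_0+\int_0^1u\right)
		=\nu\langle\Lambda,1\rangle_\alpha=0 .
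	\end{equation*}
	We let $-Y$ have the density $(k/n)f_{n,t}$. Its endpoint is $\theta=0$ and its
	extreme value index is $\gamma_{n,t}$. On $[1,2]$, the function $f_{n,t}$ is
	bounded away from zero and differs by $O(|\nu|)$ from the power that defines it on
	$(0,1]$. For $0<y\le1$, the $(yk/n)$-quantile of $-Y$ is at most $1+O(|\nu|)$, and
	so it equals $(y/(1+c_0\nu))^{1/(\alpha+\nu)}+O(\nu^2)$, uniformly in $y$. Thus
	$\delta_n\to1$ and $\Delta_n=O(1/k)$, uniformly for bounded $t$.

	For $1\le j\le J$, choose a polynomial $p_j$ such that
	\begin{equation*}
		\frac12\int_{-1}^1\frac{(-y)^l}{l!}p_j(y)\dd y=\mathbf 1\{l=j\},
		\qquad 0\le l\le J,
	\end{equation*}
	and put $p_0=1$. Let the errors be i.i.d.\ and independent of $\bm Y$, with
	$-\varepsilon_i/z$ having the density
	$\frac12(1+\nu\sum_{j=1}^Jc_jz^{-j}p_j)$ on $[-1,1]$. This is a density for large
	$n$, because $\nu z^{-J}\to0$. Moving the constant $\EE\varepsilon_1$ from the
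	errors to $Y$ centers the errors and does not change the observations. This
	defines $\PP_{n,t}$ for all large $n$, uniformly for bounded $t$, and
	\ref{a:tail} and \ref{a:error} hold.

	\emph{Part 2, convergence of the scores.} For $0\le j\le J$, let
	\begin{equation*}
		\A_jv(x)=\frac{z^{-j}}2\int_{-1}^1v(x-zy)p_j(y)\dd y .
	\end{equation*}
	The density of $-\hat Y_i$ is $(k/n)g_{n,t}$, where
	$g_{n,t}=\A_0f_{n,t}+\nu\sum_{j=1}^Jc_j\A_jf_{n,t}$. It vanishes outside
	$(-z,\infty)$, and $g_n=g_{n,0}$ is positive on this interval. Fix $t\ne0$, and let
	$\Lambda_{n,t}=(g_{n,t}-g_n)/(\nu g_n)$ and $\dot f_n=(f_{n,t}-f_n)/\nu$. Then
	\begin{equation}\label{eq:score}
		\Lambda_{n,t}\sqrt{g_n}
		=\underbrace{\frac{\A_0\dot f_n}{\sqrt{g_n}}}_{\mathrm{I}}
		+\underbrace{\sum_{j=1}^Jc_j\frac{\A_jf_n}{\sqrt{g_n}}}_{\mathrm{II}}
		+\underbrace{\nu\sum_{j=1}^Jc_j\frac{\A_j\dot f_n}{\sqrt{g_n}}}_{\mathrm{III}},
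	\end{equation}
	where all terms are set to zero for $x\le-z$. We find the limit of each term in
	$L^2(\R)$.

	Let $\dot f=(\ln+1/\alpha+c_0)f$ on $(0,1]$ and $\dot f=-u$ on $(1,\infty)$. Then
	$\dot f_n/\sqrt{f_n}\to\dot f/\sqrt f$ in $L^2(0,\infty)$. Indeed, on $(0,1]$ this
	follows by dominated convergence from
	$|\dot f_n|\le C(1+|\ln x|)x^{-|\nu|}f$. On $(1,3]$ the convergence is uniform,
	and $\int_3^\infty\dot f_n^2/f_n=O(\lambda_n)$. By the Cauchy--Schwarz inequality,
	$(\A_0(v\sqrt{f_n}))^2\le g_n\A_0(v^2)$. Thus
	$v\mapsto\A_0(v\sqrt{f_n})/\sqrt{g_n}$ is a contraction from $L^2(0,\infty)$ to
	$L^2(\R)$. These maps converge to the identity on continuous functions with compact
	support in $(0,\infty)$, and hence on all of $L^2(0,\infty)$. It follows that
	$\mathrm I\to\dot f/\sqrt f$. Since $|\A_j\dot f_n|\le Cz^{-j}\A_0|\dot f_n|$, the
	contraction property also shows that the norm of III is $O(|\nu|z^{-J})\to0$.

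	For II, fix $1\le j\le J$. On $(-z,2z]$, the bound $|\A_jf_n|\le Cz^{-j}g_n$ gives
	\begin{equation*}
		\int_{-z}^{2z}\frac{(\A_jf_n)^2}{g_n}\le Cz^{\alpha-2j}\to0,
	\end{equation*}
	because $j<\alpha/2$. For $x>2z$, Taylor's formula and the choice of $p_j$ give
	\begin{equation*}
		\A_jf_n(x)=\frac12\int_{-1}^1\frac{(-y)^j}{j!}f_n^{(j)}(x_y)p_j(y)\dd y,
		\qquad |x_y-x|\le z .
	\end{equation*}
	On $(2z,4]$, we thus have $\A_jf_n\to f^{(j)}$ pointwise and
	$|\A_jf_n|\le Cx^{-j}f$. There also $g_n\to f$ and $g_n\ge f/C$. Since $x^{-2j}f$
	is integrable on $(0,4]$, dominated convergence applies. On $(4,\infty)$, we have
	$f^{(j)}=0$, $|\A_jf_n|\le C\lambda_nf_n$ and $g_n\ge f_n/C$, so this range
	contributes $O(\lambda_n)$ to the squared norm. Hence $\mathrm{II}\to u/\sqrt f$.
	Inserting the three limits into \eqref{eq:score}, we obtain
	\begin{equation}\label{eq:score-limit}
		\Lambda_{n,t}\sqrt{g_n}\to\frac{\dot f+u}{\sqrt f}
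		=\Lambda\sqrt f\,\mathbf 1_{(0,1)}\quad\text{in }L^2(\R).
	\end{equation}

	\emph{Part 2, conclusion.} Under $\PP_{n,0}$, the variables
	$\xi_i=\nu\Lambda_{n,t}(-\hat Y_i)$ are i.i.d.\ and centered, and
	$n\EE\xi_1^2\to t^2\|\Lambda\|_\alpha^2$. By \eqref{eq:score-limit},
	$\Lambda_{n,t}^2g_n\to\Lambda^2f\mathbf 1_{(0,1)}$ in $L^1$ and
	$\nu\Lambda_{n,t}\to0$ in Lebesgue measure on $(0,1)$. This gives the Lindeberg
	condition. Consequently, $\sum_i\xi_i$ is asymptotically normal,
	$\max_i|\xi_i|\toP0$, and $\sum_i\xi_i^2\toP t^2\|\Lambda\|_\alpha^2$. The limit in
	\eqref{eq:score-limit} does not depend on $t$, so $\sum_i\xi_i=t\,\Xi_n+\oP(1)$
	with $\Xi_n=k^{-1/2}\sum_i\Lambda_{n,1}(-\hat Y_i)$. The log-likelihood ratio of the
	observations is therefore
	\begin{equation*}
		\sum_{i=1}^n\ln(1+\xi_i)=t\,\Xi_n-\tfrac12t^2\mathcal I+\oP(1),
		\qquad \Xi_n\toD N(0,\mathcal I),
	\end{equation*}
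	where $\mathcal I=\|\Lambda\|_\alpha^2$. The local asymptotic minimax theorem
	\cite[Theorem 3.11.5]{vdvw} states the following. If this expansion holds for all
	$t$ and $\sqrt k(\gamma_{n,t}-\gamma_{n,0})\to ct$, then the left-hand side of
	\eqref{eq:lam} is at least $\EE w(|cZ|/\sqrt{\mathcal I})$. Here $c=\gamma^2$, and
	$\gamma^4/\mathcal I=v_m(\gamma)$ by Lemma~\ref{lem:projection}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
	\emph{Part 1.} Put $e_i\equiv-\varepsilon_i/\delta_n$ and $\zeta_i=0$. Choose
	$\kappa$ as in the proof of Lemma~\ref{lem:expansion}, small enough for the kernel
	and for $\psi_0$ and $\psi_1$. Decrease it so that, on $[-3\kappa,3\kappa]$, we have
	$\psi_0=1$ and $\phi_\beta=0$ for $|\beta-\alpha|\le\kappa$. Take
	$z_*<\min\{\kappa,c_0,\kappa/(4C_0)\}$, with the constants of
	Lemma~\ref{lem:pilot}. With probability tending to one, $|\tilde\alpha-\alpha|$,
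	$|\tilde b|$ and $|\tilde s-1|$ are then at most $\kappa/4$, and
	$|\tilde b+\tilde se_i|\le3\kappa$ for all $i$. On this event, \eqref{eq:mean} gives
	$M_n(\alpha_n,\tilde b,\tilde s)=0$ for the kernel.

	For errors of this form, the proof of \eqref{eq:sup} uses only that
	$\Delta_n=O(k^{-1/2})$ and that $\PP(\max_i|e_i|\le\kappa)\to1$. Step 1 in the proof
	of Lemma~\ref{lem:expansion} therefore applies and gives
	$\hat\alpha-\alpha_n=\OP(k^{-1/2})$. Relations \eqref{eq:B} and \eqref{eq:gap}
	follow as before. By \eqref{eq:B},
	$\tilde\theta-\tilde\delta B_1/B_0=\theta+\bar\varepsilon+\OP(\delta_nk^{-1/2})$,
	and subtracting \eqref{eq:gap} gives the bound for the quantile.

	\emph{Part 2.} Let $Y=-V$, where $\PP(V\le x)=(k/n)x^\alpha$ for
	$0\le x\le(n/k)^{1/\alpha}$. Then $\delta_n=1$ and $\Delta_n=0$. Let $\xi$ be
	independent of $V$, with $\PP(\xi\le x)=(x/(2z))^c$ on $[0,2z]$, and put
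	$\varepsilon=z-\xi$. For large $n$ and $0\le x\le2z$, the beta integral gives
	\begin{equation*}
		\PP(Y+\varepsilon\ge z-x)=\PP(V+\xi\le x)
		=\frac kn\,\frac{\Gamma(\alpha+1)\Gamma(c+1)}{\Gamma(\alpha+c+1)}\,
		\frac{x^{\alpha+c}}{(2z)^c}.
	\end{equation*}
	Since $(2z)^\alpha>1$, we can fix $c>0$ so small that this probability exceeds
	$k/n$ at $x=2z$. The law of $Y+\varepsilon$ then satisfies \ref{a:tail} with
	$\Delta_n=0$ and index $\gamma'=-1/(\alpha+c)$. The second model is this law,
	observed without errors.

	\emph{Part 3.} With $Y=-V$ as in Part 2, let $\hat Y=-V^{1+z_n}$ if $V\le1$, and
	$\hat Y=Y$ otherwise. For $0<x\le1$, we have
	$0\le x-x^{1+z_n}\le z_nx|\ln x|\le z_n$, so $|\hat Y-Y|\le z_n\delta_n$. The law of
	$\hat Y$ satisfies \ref{a:tail} with $\Delta_n=0$ and index $\gamma(1+z_n)$. Again,
	the second model is this law, observed without errors.
\end{proof}

\section{Proofs of Section \ref{sec:elliptical}}

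\begin{proof}[Proof of Theorem~\ref{thm:elliptical}]
	We may assume that $X_i=\mu+R_i\Sigma^{1/2}S_i$ with $R_i=U(1/W_i)$, where the
	three vectors $(W_i)$, $(S_i)$ and $(E_i)$ are independent. By
	Section~\ref{sec:prelim}, Assumption~\ref{a:tail} holds with $\gamma_n=\gamma$.
	Moreover, $\theta>0$ and $\delta_n\to0$. We show that $\hat{\bm R}$ has the form
	\eqref{eq:general}.

	For $\omega=(M,v)\in\R^{d\times d}\times\R^d$ and $0\le r\le\theta$, let
	\begin{equation*}
		H_i(r,\omega)=\left\|(I+h_n'M)\left(rS_i+\Sigma^{-1/2}E_i+h_n'v\right)\right\|-r .
	\end{equation*}
	Define $\hat\omega=(\hat M,\hat v)$ by $I+h_n'\hat M=\hat\Sigma^{-1/2}\Sigma^{1/2}$
	and $h_n'\hat v=\Sigma^{-1/2}(\mu-\hat\mu)$. Then
	$\hat R_i=R_i+H_i(R_i,\hat\omega)$. The inverse square root is smooth on positive
	definite matrices, so \ref{a:locscat} gives \ref{e:1}.

	We can write $H_i=\|r(S_i+u_i)+w_i\|-r$, where
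	\begin{equation*}
		u_i=h_n'MS_i\quad\text{and}\quad
		w_i=(I+h_n'M)(\Sigma^{-1/2}E_i+h_n'v).
	\end{equation*}
	On any cube $B$, these two vectors and all their derivatives in $\omega$ are
	$\OP(h_n)$, uniformly in $i$. The function $(r,u,w)\mapsto\|r(S+u)+w\|-r$ vanishes
	at $u=w=0$ and is bounded in absolute value by $\theta\|u\|+\|w\|$. For
	$r\in[\theta/2,\theta]$ and small $u$ and $w$, it has bounded derivatives of every
	order, uniformly over unit vectors $S$. Hence each of
	\begin{equation*}
		\max_i\sup_{[0,\theta]\times B}|H_i|,\qquad
		\max_i\sup_{[\theta/2,\theta]\times B}|\partial_rH_i|,\qquad
		\max_i\|H_i(\theta,\cdot)\|_{C^\ell(B)}
	\end{equation*}
	is $\OP(h_n)$. Put
	\begin{equation*}
		e_i(\omega)=-\frac{H_i(\theta,\omega)}{\delta_n}
		\quad\text{and}\quad
		\zeta_i=\frac{H_i(\theta,\hat\omega)-H_i(R_i,\hat\omega)}{\delta_n}.
	\end{equation*}
	The function $e_i$ depends only on $(S_i,E_i)$, so \ref{e:2} holds. We also have
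	$\max_i|\zeta_i|=\OP(z_n)$. If $V_i\le1$, then $\theta-R_i\le\delta_n$, and the
	bound on $\partial_rH_i$ gives
	\begin{equation*}
		\max_{i:V_i\le1}|\zeta_i|=\OP(h_n)=\oP(k^{-1/2})
	\end{equation*}
	by \ref{a:h}. Thus \ref{e:3} holds. Lemma~\ref{lem:expansion} and \eqref{eq:clt} now
	give the first claim.

	For the second claim, a Taylor expansion gives, uniformly in $i$,
	\begin{equation*}
		H_i(\theta,\hat\omega)=S_i^\intercal\Sigma^{-1/2}E_i+\OP(h_n'+h_n^2).
	\end{equation*}
	Given $(E_i)$, the leading terms are independent and centered, so their average is
	$\OP(h_n/\sqrt n)$. By \ref{a:k} and \ref{a:h}, both $h_n/\sqrt n$ and $h_n^2$ are
	$o(\delta_n/\sqrt k)$. Therefore $\delta_n\bar e=\OP(h_n')+\oP(\delta_n/\sqrt k)$,
	and \eqref{eq:exp-quantile} yields
	\begin{equation*}
		\hat x_p(\hat{\bm R})-r_p=\OP\left(\delta_n/\sqrt k+h_n'\right)
		=\oP(\theta-r_p).
	\end{equation*}
	On the bounded support of $X$, the distances $\|x-\hat\mu\|_{\hat\Sigma}$ and
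	$\|x-\mu\|_\Sigma$ differ uniformly by $\OP(h_n')=\oP(\theta-r_p)$. For every
	$\eta\in(0,1)$, it follows that, with probability tending to one,
	\begin{equation*}
		\PP(X\in\hat Q_p\triangle Q_p)
		\le\PP\left(|\mathcal R-r_p|<\eta(\theta-r_p)\right).
	\end{equation*}
	By \cite[Theorem 1.2.1]{dehaan}, the function $y\mapsto\PP(\mathcal R>\theta-y)$ is
	regularly varying at zero with index $\alpha$. In particular,
	$\PP(\mathcal R>r_p)\sim p$. The right-hand side above is thus at most
	$p\{(1+\eta)^\alpha-(1-\eta)^\alpha+o(1)\}$, and the claim follows by letting
	$\eta\to0$.
\end{proof}

\end{document}
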